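\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}_{\omega}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Null controllability under sign-reversing impulses]{Null Controllability of Neutral Heat Equations with Fading Memory under Infinitely Many Sign-Reversing Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Null controllability; integro-differential equations; neutral systems; impulsive systems; dynamical decoupling}
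\subjclass[2020]{93B05, 93C27, 35R09, 45K05}

\begin{abstract}
A heat equation with memory is in general not null controllable from a fixed subregion $\omega$. We show that null controllability is restored by prescribed impulses that only change the sign of the state. Let the sign be reversed at the instants $b-c/k$, where $b$ is the final time. If $c$ exceeds a constant that depends only on the geometry, every initial state and every admissible history can be steered to zero at time $b$. This holds in every dimension, for every open $\omega$, and for a class of analytic, possibly weakly singular, scalar kernels in the internal energy and the heat flux. When the flux has no memory and the effective kernel is mildly regular and nonzero at $b$, we prove a converse for all instants and all real gains whose products stay bounded and away from zero. In that setting we also remove the analyticity assumption, for zero history, by adjusting the instants. The two bounds on the density of the reversals coincide on an interval and when the uncontrolled region is a ball. The critical value is then $r^2/2\pi$, where $r$ is the largest distance to $\omega$.
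\end{abstract}
\maketitle

\section{\textbf{Introduction}}

In a material with fading memory, the internal energy and the heat flux depend on the past of the temperature \cite{GP,Nun}. The resulting linear equation was analysed by Lunardi \cite{Lun}. Arora and Nandakumaran \cite{AN} studied the approximate controllability of its abstract semilinear version. Gupta and Dabas \cite{GD} added finitely many impulses, at which the state jumps by $\mathrm D_kx(t_k)+\mathrm E_kv_k$, and studied how approximate controllability passes from the linear system to the semilinear one. In their analysis the operators $\mathrm D_k$ are data that the control has to tolerate. We ask whether these operators can give a material with memory a controllability property that it otherwise lacks.

Let $\Omega\subset\R^n$ be a bounded connected open set with smooth boundary, and let $\omega\subset\Omega$ be open, nonempty and not dense. We consider the following system on $J=[0,b]$, with homogeneous Dirichlet conditions:
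\begin{align}\label{P}
\begin{split}
\frac{\partial}{\partial t}\Big[x(t)+\int_{-\infty}^tk_1(t-s)x(s)\dd s\Big]
&=\Delta x(t)+\int_{-\infty}^tk_2(t-s)\Delta x(s)\dd s\\
&\quad+\int_{-\infty}^tk_3(t-s)x(s)\dd s+\one u(t),\qquad t\ne t_k,\\
x(t_k^+)&=d_k\,x(t_k)+\one v_k,\\
x(0)&=x_0,\qquad x(t)=\psi(t)\quad(t<0).
\end{split}
\end{align}
The sequence $0<t_1<t_2<\dots<b$ is finite or converges to $b$. The gains $d_k$ are real numbers, so that $\mathrm D_k=(d_k-1)\mathrm I$. The instants and the gains are fixed in advance, and the controls are $u$ and $(v_k)$. We call an impulse with $d_k=-1$ a \emph{reversal}.

Without impulses, approximate controllability holds for large classes of kernels \cite{BI,HP}, but null controllability fails. The failure was proved by Guerrero and Imanuvilov \cite{GI} for a constant flux kernel and boundary controls, and by Zhou and Gao \cite{ZG} for a constant kernel $k_3$. Halanay and Pandolfi \cite{HP} proved it for $C^1$ flux kernels whose resolvent kernel does not vanish at $b$. Souza and Vanlaere \cite{SV} recently treated space-dependent kernels. The cause is always the same: the memory carries singularities of the initial state to the final time, and a control supported in $\omega$ cannot cancel those that lie elsewhere. The positive results known to us are of two kinds. Either the control region changes with time and covers all of $\Omega$, continuously \cite{CZZ,WZZ} or at finitely many instants \cite{MWZ}, or the kernel is assumed to vanish extremely fast at the final time \cite{TG}.

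We keep both the region and the kernels. Our results involve two lengths, defined in Section \ref{pre}. The length $\ell_*<\infty$ comes from an observability inequality for the classical heat equation, and $r_*>0$ is essentially the inradius of the uncontrolled region.
\begin{enumerate}
\item[(a)] Let the kernels be analytic in the sense of (H1) below, which allows weak singularities at the origin. If $c>\ell_*^2/2\pi$, reversals at the instants $b-c/k$ make \eqref{P} null controllable, for all admissible histories (Theorem \ref{T1}). The same instants work for all such kernels.
\item[(b)] Let $k_2=0$, and let $k_1'-k_3$ be continuous on $(0,b]$, at most weakly singular at $0$, Lipschitz near $b$ and nonzero at $b$. Take any instants, and any gains whose partial products are bounded and bounded away from zero. Null controllability then forces the points $1/(b-t_k)$ with $d_k<0$ to have lower uniform density at least $r_*^2/2\pi$ (Theorem \ref{T2}). For the sequence in (a) this density is $c$.
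\item[(c)] For the kernels in (b), which need not be analytic, every $c>\ell_*^2/2\pi$ is the density of some sequence of reversals that gives null controllability with zero history (Theorem \ref{T3}).
\end{enumerate}
If $n=1$, or if $\Omega\setminus\omega$ is a closed ball, the bounds in (b) and (c) meet, and the critical density is exactly $r_*^2/2\pi$.

A reversal preserves the norm of the state and leaves the stored history intact. In the absence of memory it has no effect on controllability. Its role is to make the contributions of the memory cancel. This idea is borrowed from dynamical decoupling in quantum physics \cite{VKL,Uh}, and the estimate behind it belongs to the family of exponentially accurate averaging results that goes back to Neishtadt \cite{Ne}. Here the cancellation must beat the cost of controlling high frequencies, and we need its exact exponent. The lower bound rests on the principle that a real function with a spectral gap changes sign often \cite{EN}, and the adjustment of the instants in (c) is related to Logan's click modulation \cite{Lo}. We prove the versions of these facts that we use.

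Section \ref{pre} defines the solutions and collects auxiliary results. Section \ref{main} proves the three theorems, and Section \ref{app} applies them to the heat conductor of \cite{GD}.

\section{\textbf{Preliminaries}}\label{pre}

Let $\X=L^2(\Omega)$, with norm $\|\cdot\|$. We use complex scalars; for real data, taking real parts gives real controls. The symbol $*$ denotes convolution, and kernels are extended by zero to negative times.

Throughout, the kernels are real and measurable, and $k_1$ is bounded and locally absolutely continuous on $[0,\infty)$, with $a:=k_1(0)\ge0$. Put
\[
\A=-\Delta+a,\qquad K=k_1'-k_3-ak_2,\qquad m_\lambda=K+\lambda k_2,
\]
where $D(\A)=H^2(\Omega)\cap H^1_0(\Omega)$. We always assume that, for some $\nu\in(0,1]$,
\begin{equation}\label{growth}
|K(t)|+|k_2(t)|\le C(1+t^{\nu-1}),\qquad t>0.
\end{equation}
Hence $[k]_\sigma:=\int_0^\infty e^{-\sigma t}|k(t)|\dd t\to0$ as $\sigma\to\infty$, for $k=K$ and $k=k_2$.

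A history is \emph{admissible} if $\psi\in L^1(-\infty,0;D(\A))$. When $k_2=0$ we only require $\psi\in L^1(-\infty,0;\X)$. Between impulses, \eqref{P} reads
\[
x'+\A x+m_{\A}*x=\one u+f_\psi,\qquad f_\psi(t)=-\int_{-\infty}^0m_{\A}(t-s)\psi(s)\dd s,
\]
and $f_\psi\in L^1(J;\X)$. The controls satisfy $u\in L^2(J;\X)$ and $\sum_k\|v_k\|<\infty$.

\begin{definition}
Let $\Pi(t)=\prod_{t_k<t}d_k$. The impulses are \emph{balanced} if $|\Pi|$ and $1/|\Pi|$ are bounded on $[0,b)$. The \emph{density} of a locally finite set $\Lambda\subset\R$ is
\[
\mathfrak d(\Lambda)=\liminf_{R\to\infty}\ \inf_{U\ge0}\frac{\#\big(\Lambda\cap(U,U+R)\big)}{R}.
\]
The \emph{density of the impulses} is that of the set $\{1/(b-t_k):d_k<0\}$.
\end{definition}

We consider only balanced impulses. This excludes gains that extinguish the state by themselves. Every sequence of reversals is balanced.

\subsection{Mild solutions}

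\begin{lem}\label{Lbasic}
Let $\varrho$ be measurable with $C_0^{-1}\le|\varrho|\le C_0$. There is $\sigma_0>0$, depending only on $C_0$ and the kernels, with the following property. For $\lambda\ge0$ and a locally finite measure $f$, the equation $y'+\lambda y+\varrho^{-1}\,m_\lambda*(\varrho y)=f$ has a unique locally bounded solution with given $y(0)$, and
\[
e^{-\sigma_0t}|y(t)|\le2\Big(|y(0)|+\int_0^te^{-\sigma_0s}\dd|f|(s)\Big).
\]
\end{lem}

\begin{proof}
For the norm $\sup e^{-\sigma_0t}|y(t)|$, the map $y\mapsto e^{-\lambda\,\cdot}*\big(\varrho^{-1}m_\lambda*(\varrho y)\big)$ has norm at most $C_0^2([K]_{\sigma_0}+\lambda[k_2]_{\sigma_0})/(\lambda+\sigma_0)$. This is at most $1/2$ when $\sigma_0$ is large.
\end{proof}

\begin{definition}
The \emph{mild solution} of \eqref{P} is $x=\Pi\tilde x$, where $\tilde x(0)=x_0$ and
\begin{equation}\label{toggle}
\tilde x'+\A\tilde x+\Pi^{-1}m_{\A}*(\Pi\tilde x)=\Pi^{-1}(\one u+f_\psi)+\sum_k\Pi(t_k^+)^{-1}\one v_k\,\delta_{t_k}
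\end{equation}
holds for each coefficient in an eigenbasis of $\A$. The system is \emph{null controllable} if, for $\psi=0$ and every $x_0\in\X$, there are controls such that $\|x(t)\|\to0$ as $t\uparrow b$.
\end{definition}

By Lemma \ref{Lbasic} and Minkowski's inequality, the eigenfunction series of $\tilde x$ converges uniformly on $J$. So $\tilde x(b)=\lim_{t\uparrow b}\tilde x(t)$ exists in $\X$, and $\|x(t)\|\to0$ exactly when $\tilde x(b)=0$.

\begin{rem}
The solution formula of \cite{GD} restarts the resolvent family at each $t_k$, which discards the memory accumulated on $(0,t_k)$. Our solution satisfies the differential system itself, and no memory is discarded.
\end{rem}

Put $\rho(s)=1/\Pi(b-s)$ for $0<s\le b$, and $\rho(s)=1$ for $s>b$. Let $w=w(\cdot,\lambda)$ solve
\begin{equation}\label{adj}
w'+\lambda w+\rho^{-1}\,m_\lambda*(\rho w)=0\quad\text{on }(0,\infty),\qquad w(0)=1.
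\end{equation}
Then $|w(s,\lambda)|\le2e^{\sigma_0s}$. Multiplying \eqref{toggle} by $w(b-t,\A)$ and integrating over $J$ gives
\begin{equation}\label{final}
\tilde x(b)=w(b,\A)x_0+\int_0^b\rho(s)w(s,\A)(\one u+f_\psi)(b-s)\dd s+\sum_k\frac{w(b-t_k,\A)\one v_k}{\Pi(t_k^+)}.
\end{equation}

\subsection{Two lengths}

Let $\ell_*$ be the infimum of the numbers $\ell>0$ for which there is $C$ such that
\begin{equation}\label{heat}
\|e^{-\ell\sqrt{-\Delta}}\varphi\|^2\le C\int_0^b\|\one e^{t\Delta}\varphi\|^2\dd t,\qquad\varphi\in\X.
\end{equation}
Fern\'andez-Cara and Zuazua \cite{FZ} proved that $\ell_*<\infty$ for every $\omega$. The heat equation is null controllable in every time, so $\ell_*$ does not change if the integral is taken over $(0,\infty)$. Nor does it change if a positive constant is added to $-\Delta$.

Ervedoza and Zuazua \cite{EZ} proved the following. If the geometric control condition for the wave equation holds for $\omega$ in time $2S$, and $\gamma>S^2/2$, then
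\[
\int_0^\infty e^{-\gamma/t}\|e^{t\Delta}\varphi\|^2\dd t\le C\int_0^\infty\|\one e^{t\Delta}\varphi\|^2\dd t.
\]
Since $\int_0^\infty e^{-\gamma/t-2\lambda t}\dd t=e^{-(2+o(1))\sqrt{2\gamma\lambda}}$ as $\lambda\to\infty$, this gives $\ell_*\le S$.

For $n\ge2$, let $r_*$ be the radius of the largest open ball in $\Omega\setminus\overline\omega$. For $n=1$, let $r_*=\max_{\overline\Omega}\operatorname{dist}(\cdot,\omega)$. If $n=1$, or if $\Omega\setminus\omega$ is a closed ball, every ray meets $\omega$ within any time greater than $2r_*$. Therefore
\begin{equation}\label{match}
\ell_*\le r_*\qquad\text{if $n=1$ or $\Omega\setminus\omega$ is a closed ball.}
\end{equation}

\subsection{Holomorphic extension and sign changes}

The next lemma is known; see \cite{SW}. We write $B_r$ for the ball of radius $r$ about the origin of $\R^n$.

\begin{lem}\label{Lext}
Let $y\in C(J;L^2(B_r))$ solve $\partial_ty=\Delta y$ in $(0,b)\times B_r$, with $y(0)=0$. Then $y(\tau)$ extends holomorphically to $Q_r=\{z\in\mathbb C^n:|\Re z|+|\Im z|<r\}$. On each compact subset of $Q_r$, the extension is bounded by $C\sup_t\|y(t)\|_{L^2(B_r)}$, uniformly in $\tau\in J$.
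\end{lem}

\begin{proof}
Let $\vartheta\in C_c^\infty(B_r)$ equal $1$ on $B_{r'}$, where $r'<r$. Duhamel's formula for $\vartheta y$ expresses $y(\tau,z)$, for $z\in B_{r'}$, as an integral of $y(t,\zeta)$ over $|\zeta|\ge r'$ against the Gaussian kernel at $(\tau-t,z-\zeta)$ and its gradient. For $z$ in a compact subset of $Q_{r'}$, the quantity $\Re\sum_j(z_j-\zeta_j)^2=|\Re z-\zeta|^2-|\Im z|^2$ has a positive lower bound. So these kernels are bounded and holomorphic in $z$.
\end{proof}

We write $\hat h(\xi)=\int_\R h(p)e^{-i\xi p}\dd p$. Let $\mathcal S_\beta$ be the space of Schwartz functions whose Fourier transform has compact support in $(-\beta,\beta)$.

\begin{lem}\label{Lsign}
Let $f:\R\to\R$ be measurable, with $|f|$ and $1/|f|$ bounded, and let $f$ change sign exactly at the points of a locally finite set $\Lambda$. Suppose that
\begin{equation}\label{gap}
\lim_{U\to+\infty}\int_\R f(p)h(p-U)\dd p=0\qquad\text{for all }h\in\mathcal S_\beta.
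\end{equation}
Then $\mathfrak d(\Lambda)\ge\beta/\pi$.
\end{lem}

\begin{proof}
Suppose that $\mathfrak d(\Lambda)<(\beta-2\varepsilon)/\pi$ with $\varepsilon>0$. Fix $h_0\in\mathcal S_\varepsilon$ with $h_0\ge0$ and $h_0(0)>0$. Let $\mathcal B$ be the set of real functions bounded by $1$ with spectrum in $[-\beta+\varepsilon,\beta-\varepsilon]$. By Bernstein's inequality these functions are $\beta$-Lipschitz. So $\{Th_0:T\in\mathcal B\}\subset\mathcal S_\beta$ is relatively compact in $L^1(\R)$, and \eqref{gap} is uniform on this set. Put $c_1=\frac12\inf|f|\int_{|p|\le1/(2\beta)}h_0$. Choose $R_0>1/(2\beta)$ so that
\begin{equation}\label{R0}
\sup|f|\int_{|p|>R_0}h_0<\frac{c_1}2,\qquad
\Big|\int f(p)\,(Th_0)(p-U)\dd p\Big|<\frac{c_1}2\quad(T\in\mathcal B,\ U\ge R_0).
\end{equation}

There are arbitrarily long intervals $I=(U,U+R)$, with $U\ge0$, that contain only $m\le(\beta-2\varepsilon)R/\pi$ points $p_1,\dots,p_m$ of $\Lambda$. With $j=\lfloor\varepsilon R/2\pi\rfloor$, set
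\[
T(p)=\sin^{2j}\frac{\pi(p-U)}R\ \prod_{i=1}^m\sin\frac{\pi(p-p_i)}R.
\]
The spectrum of $T$ lies in $[-\beta+\varepsilon,\beta-\varepsilon]$, and $fT$ does not change sign on $I$. The function $|T|$ is $R$-periodic, and the mean of $\log|T|$ is $-(m+2j)\log2\ge-\beta R$. Within distance $R_0$ of the ends of $I$ we have $|T|\le(\pi R_0/R)^{2j}$, which is less than $e^{-\beta R}$ for large $R$. Hence $|T|$ attains its maximum at a point $p_*$ with $[p_*-R_0,p_*+R_0]\subset I$.

Normalize $T$ so that $|T(p_*)|=1$. Then $T(p_*+\cdot)\in\mathcal B$, and $|T(p)|\ge1/2$ for $|p-p_*|\le1/(2\beta)$. The first inequality in \eqref{R0} gives $|\int fT\,h_0(\cdot-p_*)|>c_1/2$. This contradicts the second.
\end{proof}

\section{\textbf{Null controllability of the impulsive system}}\label{main}

Each theorem uses one of the following hypotheses, in addition to the standing assumptions of Section \ref{pre}.
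\begin{enumerate}
\item[(H1)] The kernels $K$ and $k_2$ extend holomorphically to a half-strip $\{\Re t>0,\ |\Im t|<\delta\}$ and are bounded there away from the origin. Near the origin they are finite sums of terms $t^{\nu_i-1}h_i(t)$, with $\nu_i>0$ and $h_i$ holomorphic at $0$.
\item[(H2)] We have $k_2=0$. The kernel $K$ is continuous on $(0,b]$ and Lipschitz near $b$, and $K(b)\ne0$.
\end{enumerate}
Under (H1) we take $\nu\le\min_i\nu_i$. This hypothesis covers constants and all linear combinations of the kernels $t^{\nu_i-1}e^{-\kappa_it}$ with $\nu_i,\kappa_i>0$.

\subsection{An explicit sequence of reversals}

For $c>0$ and an integer $N\ge c/b$, consider
\begin{equation}\label{seq}
t_k=b-\frac c{N+k},\qquad d_k=-1,\qquad k\ge1.
\end{equation}
These impulses have density $c$. With $\beta=\pi c$ and $q(\theta)=\sgn\sin\theta$, we have $\rho(s)=\pm q(\beta/s)$ for almost all small $s$, with a fixed sign. The next lemma says that the reversals give the equation an analytic smoothing effect.

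\begin{lem}\label{Ldec}
Assume \textnormal{(H1)} and \eqref{seq}, and let $0<\ell<\sqrt{2\pi c}$. There is $C$ such that, for all $\lambda\ge0$ and $s\ge b$,
\begin{equation}\label{dec}
e^{-\sigma_0s}|w(s,\lambda)|+\Big|\int_0^bm_\lambda(s-r)\rho(r)w(r,\lambda)\dd r\Big|\le Ce^{-\ell\sqrt\lambda}.
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{Lbasic} we may assume that $\lambda$ is large. For small $r$ we shall write $w(r,\lambda)=W(1/r,\beta/r)$, where $W(p,\theta)$ is holomorphic in $p$ and periodic in $\theta$.

\textbf{Step 1: A weight.} Fix a small $\varepsilon>0$. For $p=\xi+i\eta$ with $\xi>0$, put
\[
\chi(p)=\Big(\frac1\xi-\frac{|\eta|}{2\xi^2}\Big)_+-\frac\varepsilon{|p|},\qquad
\chi^\sharp(p)=\Re\frac1p-\chi(p).
\]
Both functions are homogeneous of degree $-1$. The function $(1+t^2)^{-1}-(1-|t|/2)_+$ is nonnegative and $\frac12$-Lipschitz. Hence
\[
\chi^\sharp(p)\ge\varepsilon/|p|,\qquad|\partial_\eta\chi|,\ |\partial_\eta\chi^\sharp|\le(\tfrac12+\varepsilon)\xi^{-2}.
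\]
Define $\xi_\lambda>0$ by $(\frac12+\varepsilon)\lambda\xi_\lambda^{-2}=(1-\varepsilon)\beta$, and let $H=\{\Re p\ge\xi_\lambda\}$. Then
\begin{equation}\label{lip}
\lambda\chi\text{ and }\lambda\chi^\sharp\text{ are $(1-\varepsilon)\beta$-Lipschitz on each vertical line in }H.
\end{equation}
Also $\lambda\chi(\xi_\lambda)=\ell_\varepsilon\sqrt\lambda$, where $\ell_\varepsilon=(1-\varepsilon)^{3/2}\sqrt{2\beta/(1+2\varepsilon)}$. We choose $\varepsilon$ so that $\ell_\varepsilon>\ell$.

\textbf{Step 2: Construction of $W$.} Let $\mathcal E$ be the Banach space of bounded continuous functions on $H\times\R$ that are holomorphic in $p$ inside $H$ and $2\pi$-periodic in $\theta$. On $\mathcal E$ and on $q\mathcal E$ we use the norm $\|f\|_\chi=\sup e^{\lambda\chi(p)}|f(p,\theta)|$.

For a bounded periodic function $f=\sum_jf_je^{ij\theta}$ and $y>0$, put
\[
P^0f=f_0,\qquad P_y^\pm f=\sum_{j\ge1}e^{-j\beta y}f_{\pm j}e^{\pm ij\theta}.
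\]
Summing the geometric series and taking the $L^1$ norm of the resulting convolution kernel, we find
\begin{equation}\label{Py}
\sup|P_y^\pm f|\le Ce^{-\beta y}\big(1+\log_+(1/y)\big)\sup|f|.
\end{equation}
For $f\in q\mathcal E$ and a scalar function $h$ on the vertical line through $p$, let
\[
\mathcal I[h,f](p,\cdot)=\sum_\pm\int_0^\infty h(p\pm iy)\,P_y^\pm f(p\pm iy,\cdot)\,\frac{\pm i\dd y}{(p\pm iy)^2}.
\]
Define
\begin{align*}
\mathcal Mf(p,\cdot)&=\mathcal I\big[m_\lambda(1/p-1/\cdot),f\big](p,\cdot),\\
\mathcal Tf(p,\cdot)&=\mathcal I\big[e^{-\lambda(1/p-1/\cdot)},f\big](p,\cdot)+\frac1p\int_0^1e^{-\lambda(1-t)/p}P^0f(p/t,\cdot)\dd t.
\end{align*}
The argument of $m_\lambda$ here is $\pm iy/(p(p\pm iy))$, which has modulus at most $2/\xi_\lambda$. We define its powers by taking the principal branch in each of the three factors. By (H1), the integrands are then holomorphic in $p$.

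For $p\in H$ we have $|p|\le(1+y)|p\pm iy|$, and so
\[
\frac{|m_\lambda(1/p-1/(p\pm iy))|}{|p\pm iy|^2}\le C\lambda\,y^{\nu-1}(1+y)^2|p|^{-2\nu}.
\]
Together with \eqref{lip} and \eqref{Py}, this gives
\begin{equation}\label{M}
\|\mathcal Mf\|_\chi\le C\lambda\xi_\lambda^{-2\nu}\|f\|_\chi\le C\lambda^{1-\nu}\|f\|_\chi.
\end{equation}
To estimate $\mathcal T$, note that
\[
e^{\lambda\chi(p)}\,|e^{-\lambda(1/p-1/p')}|\,e^{-\lambda\chi(p')}=e^{\lambda\chi^\sharp(p')-\lambda\chi^\sharp(p)}.
\]
This is at most $e^{(1-\varepsilon)\beta y}$ for $p'=p\pm iy$, and at most $e^{-\varepsilon\lambda(1-t)/|p|}$ for $p'=p/t$. Therefore
\[
\|\mathcal Tf\|_\chi\le\big(C\xi_\lambda^{-2}+(\varepsilon\lambda)^{-1}\big)\|f\|_\chi\le C\lambda^{-1}\|f\|_\chi.
\]
By dominated convergence, $\mathcal M$ and $\mathcal T$ map $q\mathcal E$ into $\mathcal E$. Since $\|e^{-\lambda/p}\|_\chi\le1$, for large $\lambda$ the equation
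\begin{equation}\label{W}
W=e^{-\lambda/p}-\mathcal T\big(q\,\mathcal M(qW)\big)
\end{equation}
has a unique solution in $\mathcal E$, and $\|W\|_\chi\le2$.

Both operators commute with translations in $\theta$, and $q(\theta+\pi)=-q(\theta)$. By uniqueness, $W$ is $\pi$-periodic in $\theta$. It follows that
\begin{equation}\label{mean}
P^0(qW)=0.
\end{equation}
This is the cancellation produced by the reversals.

\textbf{Step 3: Return to the real axis.} Let $p\ge\xi_\lambda$ be real. Let $h$ be holomorphic in $\Re p'>p$ and continuous up to the boundary except at $p$, with $|h(p')|\le C(1+|p'-p|^{\nu-1})$. For $f\in q\mathcal E$ we claim that
\begin{equation}\label{rot}
\int_p^\infty h(p')f\big(p',\theta+\beta(p'-p)\big)\frac{\dd p'}{p'^2}
=\mathcal I[h,f](p,\theta)+\int_p^\infty h(p')P^0f(p',\cdot)\frac{\dd p'}{p'^2}.
\end{equation}
Both sides are continuous in $\theta$, so it suffices to compare Fourier coefficients. The $j$-th coefficient on the left is $\int_p^\infty h(p')f_j(p')e^{ij\beta(p'-p)}p'^{-2}\dd p'$. Rotating the path upwards for $j>0$ and downwards for $j<0$ gives the $j$-th coefficient on the right. This proves \eqref{rot}.

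Put $s_\lambda=1/\xi_\lambda$, and $\tilde w(r)=W(1/r,\beta/r)$ for $0<r\le s_\lambda$. Suppose that $s\ge1/p$, $\Re p'\ge p$ and $p'\neq p$. Then $s-1/p'$ lies in the half-strip of (H1), and
\begin{equation}\label{dist}
|s-1/p'|\ge|1/p-1/p'|.
\end{equation}
So \eqref{rot} applies to $h(p')=m_\lambda(s-1/p')$. With $\theta=\beta p$ and \eqref{mean}, it gives
\begin{equation}\label{mem}
\int_0^{1/p}m_\lambda(s-r)q(\beta/r)\tilde w(r)\dd r=\mathcal I\big[m_\lambda(s-1/\cdot),qW\big](p,\beta p).
\end{equation}
For $s=1/p$, the right side is $\mathcal M(qW)(p,\beta p)$. In the same way, for $s\le s_\lambda$,
\[
\mathcal Tf(1/s,\beta/s)=\int_0^se^{-\lambda(s-r)}f(1/r,\beta/r)\dd r.
\]
Thus \eqref{W} restricts to the integral form of \eqref{adj}, and $\tilde w=w$ on $(0,s_\lambda]$.

\textbf{Step 4: Later times.} We now have $|w(s_\lambda,\lambda)|\le2e^{-\ell_\varepsilon\sqrt\lambda}$. By \eqref{dist}, the estimate that gave \eqref{M} also applies to \eqref{mem} with $p=\xi_\lambda$. Hence
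\[
\Big|\int_0^{s_\lambda}m_\lambda(s-r)\rho(r)w(r,\lambda)\dd r\Big|\le C\lambda e^{-\ell_\varepsilon\sqrt\lambda},\qquad s\ge s_\lambda.
\]
Apply Lemma \ref{Lbasic} from the time $s_\lambda$ on, treating this integral as a source. We obtain $|w(s,\lambda)|\le C\lambda e^{\sigma_0s}e^{-\ell_\varepsilon\sqrt\lambda}$ for $s\ge s_\lambda$. Since $\ell_\varepsilon>\ell$, these two bounds and \eqref{growth} imply \eqref{dec}.
\end{proof}

\begin{thm}\label{T1}
Assume \textnormal{(H1)}, and let the impulses be given by \eqref{seq} with $c>\ell_*^2/2\pi$. For every $x_0\in\X$ and every admissible history $\psi$, there is $u\in L^2(J;\X)$ such that the solution of \eqref{P} with all $v_k=0$ satisfies $\|x(t)\|\to0$ as $t\uparrow b$. Moreover,
\[
\|u\|_{L^2(J;\X)}\le C\big(\|x_0\|+\|\psi\|_{L^1(-\infty,0;\X)}\big).
\]
\end{thm}

\begin{proof}
\textbf{Step 1: Reduction to an inequality.} Fix $\ell$ with $\ell_*<\ell<\sqrt{2\pi c}$. By \eqref{final}, the uncontrolled value of $\tilde x(b)$ is
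\[
w(b,\A)x_0-\int_{-\infty}^0\Big[\int_0^bm_{\A}(b-t-r)\rho(r)w(r,\A)\dd r\Big]\psi(t)\dd t.
\]
By Lemma \ref{Ldec}, it equals $e^{-\ell\sqrt{\A}}x_1$ with $\|x_1\|\le C(\|x_0\|+\|\psi\|_{L^1(-\infty,0;\X)})$. By Douglas's range inclusion lemma \cite{Do}, it suffices to prove
\begin{equation}\label{obs}
\|e^{-\ell\sqrt{\A}}\varphi\|\le C\,\mathcal O(\varphi),\qquad\mathcal O(\varphi):=\|\one w(\cdot,\A)\varphi\|_{L^2(J;\X)}.
\end{equation}
Write $S_\alpha=\{|\arg z|\le\alpha\}\cup\{0\}$, and put
\[
\ell_0=\frac{\ell-\ell_*}2,\qquad\varepsilon=\frac{\ell_0}{4\ell},\qquad\alpha=\frac\pi2-\varepsilon.
\]

\textbf{Step 2: The observation bounds the resolvent.} For $k=K$ and $k=k_2$, let
\[
(\mathcal K_kg)(s)=\rho(s)\int_s^\infty k(r-s)\rho(r)^{-1}g(r)\dd r.
\]
Let $R\ge2\sigma_0+2$ be large, let $z\in R+S_\alpha$, and put $\mu=\frac12\Re z$. Consider the equation
\[
g=e^{-z\,\cdot}+e^{-z\,\cdot}*(\mathcal K_K-z\mathcal K_{k_2})g.
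\]
For the norm $\sup e^{\mu s}|g(s)|$, the operator on the right has norm at most $([K]_\mu+|z|[k_2]_\mu)/\mu\le\frac12$. So there is a solution $g$. The function $g_z=g+\mathcal K_{k_2}g$ satisfies $|g_z(s)|\le Ce^{-\mu s}$, and
\[
-g'+\mathcal K_Kg=zg_z,\qquad g(0)=1.
\]
Multiplying \eqref{adj} by $g$ and integrating, we get $(z+\lambda)\int_0^\infty g_z(s)w(s,\lambda)\dd s=1$ for all $\lambda\ge0$. Hence
\[
F_\varphi(z):=\one(z+R+\A)^{-1}\varphi=\int_0^\infty g_{z+R}(s)\,\one w(s,\A)\varphi\dd s,\qquad z\in S_\alpha.
\]
Splitting the integral at $s=b$ and using \eqref{dec}, we obtain
\begin{equation}\label{res}
\|F_\varphi(z)\|\le C\,\mathcal O(\varphi)+Ce^{-b\Re z/2}\|e^{-\ell\sqrt{\A}}\varphi\|,\qquad z\in S_\alpha.
\end{equation}

\textbf{Step 3: The resolvent bounds the datum.} Let $\mathcal N=\mathcal N(\varphi)=\sup_{S_\alpha}\|F_\varphi\|$, and let $V=S_{3\pi/4}\cup\{|z|<\frac12\}$. We claim that
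\begin{equation}\label{claim}
\|e^{-\ell\sqrt{\A}}\varphi\|\le C\mathcal N,\qquad\|F_\varphi(z)\|\le C\mathcal Ne^{\ell|z|^{1/2}}\quad(z\in V).
\end{equation}
For $\tau>0$, put $\varphi_\tau=e^{-\tau\sqrt{\A+R+1}}\varphi$. Let $\Gamma$ be the boundary of $1+S_{\pi/4}$, oriented upwards. It lies in $S_\alpha$. For $z\in V$ with $\Re z\le\frac12$, the residue theorem, applied to each eigenvalue, gives
\begin{equation}\label{cauchy}
F_{\varphi_\tau}(z)-e^{-\tau\sqrt{1-z}}F_\varphi(z)=\frac1{2\pi i}\int_\Gamma\frac{e^{-\tau\sqrt{1-z'}}F_\varphi(z')}{z-z'}\dd z'.
\end{equation}
The right side has norm at most $C_\tau\mathcal N/(1+|z|)$. Taking $\tau=\ell$, we find for these $z$ that
\[
\|F_\varphi(z)\|\le Me^{\ell|z|^{1/2}},\qquad M:=C(\|\varphi_\ell\|+\mathcal N)\ge\mathcal N.
\]
The function $\log\|F_\varphi\|$ is subharmonic and bounded above in the sector $\alpha\le\arg z\le3\pi/4$. Comparison with a harmonic function in this sector yields
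\[
\|F_\varphi(z)\|\le\mathcal N^{1-\iota}M^{\iota}\exp\Big(\ell|z|^{1/2}\,\frac{\sin\frac12(\arg z-\alpha)}{\sin\frac12(3\pi/4-\alpha)}\Big),
\qquad\iota=\frac{\arg z-\alpha}{3\pi/4-\alpha}.
\]
The same argument applies in the conjugate sector. So the bound $Me^{\ell|z|^{1/2}}$ holds on all of $V$, and
\[
\|F_\varphi(i\xi)\|\le(\mathcal NM)^{1/2}e^{2\varepsilon\ell|\xi|^{1/2}},\qquad\xi\in\R.
\]
Now use \eqref{cauchy} with $\tau=\ell_0$. Since $2\varepsilon\ell<\ell_0/\sqrt2$, the norm of $F_{\varphi_{\ell_0}}$ in $L^2(i\R;\X)$ is at most $C(\mathcal NM)^{1/2}$. This function is the Laplace transform of $e^{-(R+a)t}\one e^{t\Delta}\varphi_{\ell_0}$. As $\ell-\ell_0>\ell_*$, Plancherel's theorem and \eqref{heat} give
\[
\|\varphi_\ell\|\le C\mathcal N^{1/2}(\|\varphi_\ell\|+\mathcal N)^{1/2}.
\]
Thus $M\le C\mathcal N$. The norms $\|\varphi_\ell\|$ and $\|e^{-\ell\sqrt{\A}}\varphi\|$ are equivalent, so \eqref{claim} follows.

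\textbf{Step 4: Removal of the remainder.} It remains to show that $\mathcal N\le C\mathcal O$. If this fails, there are $\varphi^j$ with $\mathcal N(\varphi^j)=1$ and $\mathcal O(\varphi^j)\to0$. Choose $z_j\in S_\alpha$ and unit vectors $e_j$ with $|\langle F_{\varphi^j}(z_j),e_j\rangle|\ge\frac12$. By \eqref{res} and \eqref{claim}, the points $z_j$ are bounded.

The interior of $V$ is connected and contains $S_\alpha$. By Montel's theorem, a subsequence of $\langle F_{\varphi^j},e_j\rangle$ converges there to a holomorphic function $F\not\equiv0$. It satisfies $|F(z)|\le Ce^{\ell|z|^{1/2}}$, and $|F(z)|\le Ce^{-bz/2}$ for $z>0$. After the substitution $z=Z^{3/2}$, the function $e^{-3\ell\sqrt z}F(z)$ is bounded in $\Re Z>0$ and decays faster than every exponential on the positive axis. By the Phragm\'en--Lindel\"of theorem it vanishes identically. This contradiction proves \eqref{obs}.
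\end{proof}

\subsection{A lower bound for all balanced impulses}

When $k_2=0$, the solution of \eqref{adj} is a superposition of heat flows. For equations without impulses, representations of this kind appear in \cite{HP,WZZ0}.

\begin{lem}\label{Lrep}
Assume \textnormal{(H2)}, and let the impulses be balanced. There is a function $G$, independent of $\lambda$, such that for $0<s\le b$,
\begin{equation}\label{rep}
w(s,\lambda)=e^{-\lambda s}+\int_0^sG(s,\tau)e^{-\lambda\tau}\dd\tau,\qquad|G(s,\tau)|\le C\tau(s-\tau)^{\nu-1}.
\end{equation}
Moreover, there is $\tau_0>0$ such that
\begin{equation}\label{Gb}
G(b,\tau)=-K(b)\Big(\int_0^\tau\rho(r)\dd r+\tau^2E(1/\tau)\Big),\qquad0<\tau\le\tau_0,
\end{equation}
where $E$ is bounded and $\sup_{0\le v\le1}|E(p+v)-E(p)|\to0$ as $p\to\infty$.

The number $\tau_0$ and these estimates are uniform over all sequences of reversals with $t_1\ge b/2$. Within this family, almost everywhere convergence of $\rho$ implies pointwise convergence of $E$.
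\end{lem}

\begin{proof}
On $[0,b]\times(0,b]$, consider the equations
\begin{align*}
Z(\tau,\sigma)&=-\int_0^\tau\frac{K(\sigma)\rho(t)+Y(t,\sigma)}{\rho(t+\sigma)}\dd t,\\
Y(t,\sigma)&=\int_0^\sigma K(\sigma-\sigma')\rho(t+\sigma')Z(t,\sigma')\dd\sigma'.
\end{align*}
By \eqref{growth}, the $j$-th term of the Neumann series for $Z$ is bounded by $(C\tau)^j\sigma^{\nu-1}/j!$, for $j\ge1$. So there is a solution with $|Z|\le C\tau\sigma^{\nu-1}$.

Put $G(s,\tau)=Z(\tau,s-\tau)$, and let $\tilde w$ be the right side of the identity in \eqref{rep}. Fubini's theorem gives
\[
K*(\rho\tilde w)(s)=\int_0^s\big(K(s-t)\rho(t)+Y(t,s-t)\big)e^{-\lambda t}\dd t,
\]
and then $\tilde w=e^{-\lambda\,\cdot}-e^{-\lambda\,\cdot}*(\rho^{-1}K*(\rho\tilde w))$. Hence $\tilde w=w$.

Choose $\tau_0\le b/2$ so that $\rho=1$ and $K$ is Lipschitz on $[b-\tau_0,b]$. Then \eqref{Gb} holds with $K(b)\tau^2E(1/\tau)=\Theta(\tau)$, where
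\[
\Theta(\tau)=\big(K(b-\tau)-K(b)\big)\int_0^\tau\rho(r)\dd r+\int_0^\tau Y(t,b-\tau)\dd t.
\]
Each function $Y(t,\cdot)/t$ is the convolution of $K$ with a function bounded by $C\sigma^{\nu-1}$. On $[b/2,b]$ these functions are therefore uniformly bounded and share a modulus of continuity $\varpi$. Consequently,
\[
|\Theta(\tau)|\le C\tau^2,\qquad|\Theta(\tau)-\Theta(\tau')|\le C\tau(\tau-\tau')+\tau^2\varpi(\tau-\tau')\quad(\tau'<\tau).
\]
For $\tau-\tau'\le\tau^2$ the last bound is $o(\tau^2)$, which proves the assertions about $E$. All constants depend only on $K$, $b$, $\tau_0$ and the bounds on $\rho$. Continuity in $\rho$ follows from dominated convergence in the Neumann series.
\end{proof}

\begin{thm}\label{T2}
Assume \textnormal{(H2)}, and let the impulses be balanced. If \eqref{P} is null controllable by means of $u$ and $(v_k)$, then the density of the impulses is at least $r_*^2/2\pi$. In particular, null controllability fails when only finitely many gains are negative.
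\end{thm}

\begin{proof}
\textbf{Step 1: A step function as initial state.} Put $r=r_*$ and $\beta=r^2/2$. Choose the origin so that $B_r\subset\Omega\setminus\overline\omega$. There is one exception: if $n=1$ and $r_*$ is attained at an endpoint, put the origin at that endpoint and extend all functions oddly across it. Fix $r'\in(0,r)$ and take
\[
x_0(\zeta)=\sgn(\zeta_1+r')+\sgn(\zeta_1-r').
\]
Choose controls for which $\tilde x(b)=0$. By \eqref{rep}, $w(s,\A)$ is an integral of the operators $e^{\tau\Delta}$ against a measure whose total variation is bounded uniformly in $s$. Lemma \ref{Lext} applies to $e^{\tau\Delta}\one g$ for every $g\in\X$. So the control terms in \eqref{final} extend holomorphically to $Q_r$, and hence so does $w(b,\A)x_0$.

The same lemma applies to
\[
e^{\tau\Delta}x_0-\operatorname{erf}\frac{\zeta_1+r'}{2\sqrt\tau}-\operatorname{erf}\frac{\zeta_1-r'}{2\sqrt\tau}.
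\]
We subtract this part and differentiate in $\zeta_1$. The times $\tau\ge\tau_0$ then contribute an entire function. Define, for $\Re Z\ge0$,
\[
L(Z)=\int_0^{\tau_0}G(b,\tau)e^{-a\tau}\tau^{-1/2}e^{-Z/\tau}\dd\tau.
\]
We have shown that $L((z+r')^2/4)+L((z-r')^2/4)$ extends holomorphically from $(-r,r)$ to the square $\{z\in\mathbb C:|\Re z|+|\Im z|<r\}$.

\textbf{Step 2: A spectral gap.} The second term is holomorphic where $|\Im z|<r'-\Re z$. Hence the first term, which is holomorphic where $|\Im z|<r'+\Re z$, extends across the segments $z=-r'+(1\pm i)t$, $0\le t<r'$. On these segments $(z+r')^2/4=\pm it^2/2$. Near $z=-r'$ the extension is even in $z+r'$, so it is a holomorphic function of $(z+r')^2$. Letting $r'\uparrow r$, we conclude that $\xi\mapsto L(i\xi)$ is smooth on $(-\beta,\beta)$.

Let $g(p)=G(b,1/p)$ for $p>1/\tau_0$, and $g(p)=0$ otherwise. Let $\phi(p)=p^{3/2}e^{a/p}$. Then $L(i\xi)$ is the Fourier transform of $g/\phi$. So for $h\in\mathcal S_\beta$, the integral $\int(g/\phi)(p)\,h(p-U)\dd p$ decays faster than every power of $U$.

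The space $\mathcal S_\beta$ is invariant under multiplication by polynomials. Expand $\phi$ about $U$ to degree $j-1$. The remainder is $O(U^{3/2-j}|p-U|^j)$ for $|p-U|\le U/2$, and the region $|p-U|>U/2$ is negligible because $h$ is a Schwartz function. Taking $j$ large, we obtain
\begin{equation}\label{small}
U^2\int g(p)h(p-U)\dd p\longrightarrow0\quad(U\to+\infty),\qquad h\in\mathcal S_\beta.
\end{equation}

\textbf{Step 3: Counting the sign changes.} Let $f(p)=\rho(1/p)$ for $p>0$, and $f(p)=1$ for $p\le0$. By \eqref{Gb},
\[
-\frac{g(p)}{K(b)}=\int_p^\infty f(p')\frac{\dd p'}{p'^2}+\frac{E(p)}{p^2},\qquad p>1/\tau_0.
\]
Insert this in \eqref{small}, with $h'$ in place of $h$. After an integration by parts, the first term contributes $\int f(p)h(p-U)\dd p+o(1)$. The second contributes $E(U)\int h'+o(1)=o(1)$. So $f$ satisfies \eqref{gap}. It changes sign exactly at the points $1/(b-t_k)$ with $d_k<0$. By Lemma \ref{Lsign}, these points have density at least $\beta/\pi=r_*^2/2\pi$.
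\end{proof}

\subsection{Kernels that are not analytic}

\begin{thm}\label{T3}
Assume \textnormal{(H2)}, and let $c>\ell_*^2/2\pi$. There is a sequence of reversals of density $c$, with $1/(b-t_k)=k/c+O(1)$, for which \eqref{P} is null controllable by means of $u$ alone.
\end{thm}

\begin{proof}
Put $\beta=\pi c$, and choose $\beta_1<\beta_2<\beta$ and $\ell$ with $\ell_*<\ell<\sqrt{2\beta_1}$. Fix a real even $h\in\mathcal S_\beta$ with $\hat h=1$ on $[-\beta_2,\beta_2]$. By Poisson summation, for every tempered distribution $T$,
\begin{equation}\label{poisson}
T-\frac1c\sum_{j\in\mathbb Z}(h*T)(j/c)\,\delta_{j/c}\quad\text{has no spectrum in }(-\beta_2,\beta_2).
\end{equation}

\textbf{Step 1: Choice of the instants.} Let $0<\varepsilon_0<1/(4c)$ and $\varepsilon=(\varepsilon^j)\in[-\varepsilon_0,\varepsilon_0]^{\mathbb Z}$. Let $q_\varepsilon$ be obtained from $q_0(p)=\sgn\sin\beta p$ by moving the jump at $j/c$ to $j/c-(-1)^j\varepsilon^j$. By Taylor's formula,
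\[
q_\varepsilon=q_0+2\sum_j\varepsilon^j\delta_{j/c}+R_\varepsilon,\qquad\sup|h*R_\varepsilon|\le C\varepsilon_0^2.
\]
Take a large $U_0\in(2\mathbb N+\frac12)/c$. Place reversals at the instants $b-1/p$, where $p$ runs over the jumps of $q_\varepsilon$ beyond $U_0$. Then $t_1\ge b/2$, the density is $c$, and $\rho(s)=q_\varepsilon(1/s)$ for almost all $s<1/U_0$.

Let $E$ be given by Lemma \ref{Lrep} for these impulses. Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and put
\[
E_\varepsilon(p)=\vartheta(p/U_0)E(p),\qquad T_\varepsilon=R_\varepsilon+2E_\varepsilon/p-E_\varepsilon'.
\]
As $U_0\to\infty$, the increments of $E_\varepsilon$ over intervals of length at most $1$ tend to zero, uniformly in $\varepsilon$. Hence $\sup|h*T_\varepsilon|\le C\varepsilon_0^2+o(1)$. Choose $\varepsilon_0$ small and then $U_0$ large. The map
\[
\varepsilon\longmapsto\Big(-\frac1{2c}(h*T_\varepsilon)(j/c)\Big)_{j\in\mathbb Z}
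\]
then sends the cube into itself. By Lemma \ref{Lrep} and dominated convergence, it is continuous for the product topology. The Schauder--Tychonoff theorem provides a fixed point $\varepsilon$.

The function $q_0$ has no spectrum in $(-\beta,\beta)$. By \eqref{poisson}, the distribution
\[
\mathcal D=q_\varepsilon+2E_\varepsilon/p-E_\varepsilon'=q_0+T_\varepsilon+2\sum_j\varepsilon^j\delta_{j/c}
\]
therefore has no spectrum in $(-\beta_2,\beta_2)$.

\textbf{Step 2: Smoothing.} Let $\lambda\ge1$. Put $\phi_\lambda(p)=p^{-2}e^{-\lambda/p}$ for $p>0$, and $\phi_\lambda(p)=0$ otherwise. This function is smooth, and it is integrable together with all its derivatives. We have $\phi_\lambda'+2\phi_\lambda/p=\lambda p^{-2}\phi_\lambda$. So \eqref{rep} and \eqref{Gb} give
\[
w(b,\lambda)=-\frac{K(b)}\lambda\langle\mathcal D,\phi_\lambda\rangle+O(e^{-\lambda/(2U_0)}).
\]
For $\pm\xi\ge\beta_1$, rotate the path in $\hat\phi_\lambda(\xi)$ to the ray $\arg p=\mp\pi/4$. For every $j\ge0$ and $\iota\in(0,1)$, this yields
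\[
|\partial_\xi^j\hat\phi_\lambda(\xi)|\le\int_0^\infty t^{j-2}e^{-(\lambda/t+|\xi|t)/\sqrt2}\dd t\le C_{j,\iota}\,e^{-\iota\sqrt{2\lambda|\xi|}}.
\]
Choose $h_1\in\mathcal S_{\beta_2}$ with $\hat h_1=1$ on $[-\beta_1,\beta_1]$. Then $\langle\mathcal D,h_1*\phi_\lambda\rangle=0$, while every Schwartz seminorm of $\phi_\lambda-h_1*\phi_\lambda$ is $O(e^{-\ell\sqrt\lambda})$. Therefore $|w(b,\lambda)|\le Ce^{-\ell\sqrt\lambda}$.

\textbf{Step 3: Observability.} By \eqref{rep}, $\one w(\cdot,\A)\varphi$ is obtained from $\one e^{-\,\cdot\,\A}\varphi$ by applying the identity plus a weakly singular Volterra operator. This transformation is invertible on $L^2(J;\X)$, so \eqref{heat} implies \eqref{obs}. By Step 2, $w(b,\A)x_0\in e^{-\ell\sqrt{\A}}\X$. Douglas's lemma and \eqref{final} complete the proof.
\end{proof}

Combining the three theorems with \eqref{match} gives the sharp threshold.

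\begin{cor}\label{C}
Assume \textnormal{(H2)}, and suppose that $n=1$ or that $\Omega\setminus\omega$ is a closed ball. The infimum of the densities of the balanced impulses that make \eqref{P} null controllable is $r_*^2/2\pi$. If \textnormal{(H1)} also holds, the sequence \eqref{seq} gives null controllability for $c>r_*^2/2\pi$ and does not give it for $c<r_*^2/2\pi$.
\end{cor}

\section{\textbf{Application}}\label{app}

We return to the conductor in the application section of \cite{GD}, with the kernel denoted there by $\mathcal H$ set to zero. We localize the controls in $\omega=(\zeta_1,\zeta_2)$, where $0<\zeta_1<\zeta_2<\pi$, and replace the resets of that example by balanced gains:
\begin{align*}
\frac\partial{\partial t}\Big[x+\int_{-\infty}^t(t-s)^\gamma e^{-\kappa(t-s)}x(s,\zeta)\dd s\Big]
&=\frac{\partial^2x}{\partial\zeta^2}+\int_{-\infty}^te^{-\mu(t-s)}x(s,\zeta)\dd s+\one u,\\
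x(t,0)=x(t,\pi)&=0,\qquad x(t_k^+)=d_kx(t_k)+\one v_k.
\end{align*}
Here $\gamma\in(0,1)$ and $\kappa,\mu>0$. We have $a=0$, $k_2=0$ and
\[
K(t)=(\gamma-\kappa t)\,t^{\gamma-1}e^{-\kappa t}-e^{-\mu t}.
\]
So (H1) holds with $\nu=\gamma$. Hypothesis (H2) holds whenever $K(b)\ne0$, and in particular for every $b\ge\gamma/\kappa$. The critical density is then
\[
c_*=\frac{\max\{\zeta_1,\ \pi-\zeta_2\}^2}{2\pi}.
\]
If $c>c_*$, the reversals \eqref{seq} allow every initial temperature and every integrable history to be steered to zero at time $b$. If $K(b)\neq0$, no balanced impulses of density less than $c_*$ achieve this, even for zero history. The threshold does not depend on $\gamma$, $\kappa$, $\mu$ or $b$.

Theorem \ref{T1} also applies to the equation
\[
\partial_tx=\Delta x+\int_0^t\Delta x(s)\dd s+\one u,
\]
in any dimension. Without impulses, this equation is not null controllable at any time \cite{GI,HP}. With the reversals \eqref{seq} and $c>\ell_*^2/2\pi$, it is null controllable for every $b>0$.

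\section{\textbf{Concluding remarks and future scope}}

Prescribed jumps that preserve the norm can remove the obstruction that memory creates for null controllability from a fixed region. Under (H2), infinitely many sign changes are needed, and their least possible density lies between $r_*^2/2\pi$ and $\ell_*^2/2\pi$. The two bounds agree in the geometries of Corollary \ref{C}.

Several questions are not settled here. We have not determined the critical density in general geometry, nor what happens at the critical value. The lower bound is proved only when the flux has no memory. As in the negative results \cite{GI,HP,SV}, null controllability refers to the temperature at time $b$, and we do not claim that the material stays at rest afterwards. Finally, our results concern the linear system, and their extension to the semilinear equations of \cite{GD} remains open.

\end{document}
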